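# The Feature-Learning Limit of Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the maximal update parametrization (μP), the training of a neural network is expected to approach a deterministic limit as the width grows. The known proofs exclude ReLU, because backpropagation passes through its discontinuous derivative. We settle the question for fully connected networks with biases, and the answer depends on depth. With at least two hidden layers, the limit exists for every dataset, every learning rate and every fixed number of steps, for optimizers that include SGD, momentum and Adam. Unless a limiting error signal is exactly zero, the error at width $n$ is of order $n^{-1/2}$ for SGD, which is optimal, and at most of order $(\log n/n)^{1/2}$ for Adam. With one hidden layer the statement is false: three steps of SGD can produce an output that remains random at infinite width.

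## 1. Introduction

Much of the theory of feature learning describes a wide network by its infinite-width limit. Yang and Hu (2021) showed that under μP the hidden features move by a constant amount during training, while the outputs and feature kernels converge to deterministic values. This limit underlies the transfer of hyperparameters from small models to large ones (Yang et al., 2022).

Their theorem requires a pseudo-Lipschitz derivative of the activation, so it does not cover ReLU. They note that smoothness assumptions can be traded for a *rank stability* condition, which they expect to hold generically but do not verify. ReLU is also outside the extension to adaptive optimizers (Yang and Littwin, 2023) and the recent quantitative theory (arXiv:2612.37191).

The obstruction is as follows. At initialization, few neurons are near their kinks, because pre-activations are Gaussian. Training could change this by moving a positive fraction of the neurons onto their kinks. Fluctuations of size $n^{-1/2}$ would then decide which of these neurons receive the next gradient, with an effect of constant size. We determine when this can happen.

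**Our Contributions.**

- ReLU networks with at least two hidden layers have a deterministic μP limit, with no exceptional learning rates or labels (Theorem 3).
- We give exponential tail bounds at finite width, with the optimal rate for SGD when no limiting error signal vanishes.
- The features that drive training remain linearly independent across examples and steps (Proposition 6). Rank stability for these features is therefore proved rather than assumed.
- Networks with smoothed ReLUs approach the same limit as the smoothing is removed (Corollary 4).
- With one hidden layer, a deterministic limit need not exist. We give a counterexample and an explicit condition that excludes it (Theorem 5).

We describe the results informally in §2, discuss earlier work in §3 and give precise statements in §4. Appendix A constructs the limit and outlines the argument. Appendices B–D contain the proofs.

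## 2. Informal Overview of Results

### 2.1 Two or More Hidden Layers

**Theorem 1 (informal).** *Train a fully connected ReLU network with biases and at least two hidden layers under μP, for a fixed number of steps of SGD or Adam, on arbitrary data. As the width grows, its outputs and feature kernels converge almost surely to deterministic limits. The limiting kernels are positive definite.*

A network of this depth contains a large Gaussian matrix, and training reveals that matrix only through its products with finitely many vectors. If a new vector lies outside the span of the earlier ones, the product contains a new Gaussian term. This term acts like a freshly drawn bias and keeps neurons from accumulating at their kinks.

We must show that the supply of new directions never runs out. A new direction at one layer creates one at the next, so the crux is the first layer. There we show that each feature has a kink that no earlier feature shares.

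It follows that a fraction $O(\varepsilon)$ of the neurons lie within $\varepsilon$ of a kink. We couple the finite network to independent copies of a limiting neuron, and give up on the neurons in this fraction. They contribute only $O(\varepsilon)$ to any average, so the discontinuity costs nothing in the rate.

### 2.2 One Hidden Layer

**Theorem 2 (informal).** *There is a one-dimensional regression problem on which three steps of SGD, applied to a ReLU network with one hidden layer, give an output with no deterministic limit.*

A shallow network has no source of fresh randomness. Each step applies a piecewise linear map to the parameters of a neuron. If one piece is singular, it flattens a positive fraction of the neurons onto a hyperplane, and a later step can align that hyperplane with a kink.

## 3. Related Work

Earlier work bears on this paper in four ways: (i) limits of deep networks that learn features, (ii) ReLU in other wide regimes, (iii) Gaussian conditioning, and (iv) the geometry of kinks.

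For (i), the closest results are those of Yang and Hu (2021), Yang and Littwin (2023) and arXiv:2612.37191, discussed above. The master theorem of Yang (2020) allows discontinuous nonlinearities in programs without scalar feedback. Training feeds empirical inner products back into the argument of the discontinuity, and the versions with feedback need further hypotheses. Bordelon and Pehlevan (2022) derive limiting equations by methods of statistical physics. Chen et al. (2025) prove linear independence of limiting features for a class of smooth activations. The idea of propagating independence through the forward and backward passes is theirs.

For (ii), ReLU is well understood in the kernel regime, where few neurons change sign (Du et al., 2019; Allen-Zhu et al., 2019). Mean-field limits of shallow networks go back to work including Mei et al. (2018) and Chizat and Bach (2018). Wojtowytsch (2020) treats ReLU under regularity assumptions on the data distribution.

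For (iii), we use the conditioning method of Bolthausen (2014) and Bayati and Montanari (2011). Rush and Venkataramanan (2018) used it to prove exponential concentration for Lipschitz message passing algorithms.

For (iv), Hanin and Rolnick (2019) use the conditional density of the biases to bound the volume near the kinks of a random network. Proposition 7 uses this technique, with the fresh Gaussian terms in the role of biases. Proving independence by isolating one kink is a standard argument at initialization (see Du et al., 2019). We carry it out along a training trajectory.

## 4. Formal Statement of Results

Fix a number $L$ of hidden layers, the input and output dimensions, a number $T$ of steps, and $\sigma\in\{0,1\}$. The network of width $n$ is
$$
h^1=U\xi,\qquad h^\ell=W^\ell x^{\ell-1}+\sigma b^\ell\quad(2\le\ell\le L),\qquad x^\ell=(h^\ell)_+,\qquad f(\xi)=\tfrac1nV^\top x^L .
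$$
A first-layer bias is included by appending the coordinate $1$ to every input. At initialization all entries are independent. Those of $U,V,b^\ell$ are $N(0,1)$, and those of $W^\ell$ are $N(0,1/n)$. For $u,v\in\mathbb R^n$ write
$$
\langle u\rangle=\tfrac1n\textstyle\sum_\alpha u_\alpha,\qquad \langle u,v\rangle=\tfrac1n\sum_\alpha u_\alpha v_\alpha,\qquad \|u\|^2=\langle u,u\rangle .
$$

Step $t<T$ uses a finite set $B_t$ of inputs and the loss $\sum_{\xi\in B_t}\mathcal L_{t,\xi}(f(\xi))$. Inputs may recur at different steps. Repetitions within a batch are merged by adding their losses. A further finite set $B_T$ holds the test inputs.

Let $G_t$ be $n$ times the gradient at step $t$, computed with $\mathrm{ReLU}'=\mathbf 1_{(0,\infty)}$. Each parameter is updated entrywise by
$$
\theta_t=\rho_t\theta_0-\nu\,Q_t(G_0,\dots,G_{t-1}), \tag{1}
$$
where $\nu=1/n$ for the matrices $W^\ell$ and $\nu=1$ otherwise, and $\rho_0=1$. This is the μP scaling. The data, the losses, $\rho_t$ and $Q_t$ do not depend on $n$. We assume:

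- **A1.** The inputs are nonzero, and no two distinct inputs are parallel.
- **A2.** Each $\mathcal L_{t,\xi}$ has a locally Lipschitz gradient.
- **A3.** We have $\rho_t>0$. The function $Q_t:\mathbb R^t\to\mathbb R$ is Lipschitz and $Q_t(0)=0$. If exactly one argument is nonzero, then $Q_t$ has the strict sign of that argument.

Assumption A1 holds for every dataset when the first layer has a bias. Assumption A3 holds for SGD with any positive learning rates, where $Q_t=\sum_{s<t}\eta_sG_s$. It also holds for momentum, and for Adam applied to $G_t$ with a positive stabilizing constant. The factor $\rho_t$ allows decoupled weight decay.

Constants $c,C>0$ may depend on all of these fixed objects, but not on $n$ or on the accuracy. They may change from line to line.

**Theorem 3.** *Let $L\ge2$ and assume A1–A3. There are deterministic vectors $f^\circ_T(\xi)$ and, for each layer, a random vector $Z^\ell=(Z^\ell(\xi))_{\xi\in B_T}$ with the following properties.*

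1. *The kernel $K^\ell(\xi,\xi')=\mathbb E[Z^\ell(\xi)_+Z^\ell(\xi')_+]$ is positive definite on $B_T$.*
2. *The trained network can be coupled with independent copies $Z^\ell_1,\dots,Z^\ell_n$ of $Z^\ell$ so that*
$$
\mathrm{Err}=\max_{\ell,\xi,\xi'}\Big\{|f_T(\xi)-f_T^\circ(\xi)|,\ \ |\langle x_T^\ell(\xi),x_T^\ell(\xi')\rangle-K^\ell(\xi,\xi')|,\ \ \tfrac1n\textstyle\sum_\alpha|h^\ell_{T,\alpha}(\xi)-Z^\ell_\alpha(\xi)|\Big\}
$$
*satisfies, with $q=2\cdot9^T$,*
$$
\mathbb P(\mathrm{Err}>\varepsilon)\le Cn\exp(-cn\varepsilon^q),\qquad 0<\varepsilon\le1. \tag{2}
$$
3. *Suppose that the limiting error signals $\nabla\mathcal L_{t,\xi}(f^\circ_t(\xi))$ are nonzero for all $t<T$ and $\xi\in B_t$. Then (2) holds with $q=2$. If in addition every $Q_t$ is linear, the prefactor $Cn$ can be replaced by $C$.*

Almost sure convergence follows by the Borel–Cantelli lemma. The rate $n^{-1/2}$ in part 3 cannot be improved in general, since $f_0(\xi)$ is conditionally Gaussian with variance of order $1/n$.

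The next statement connects this limit to the theory for smooth activations.

**Corollary 4.** *In the setting of Theorem 3, replace ReLU by $\phi_\lambda(h)=\lambda\phi(h/\lambda)$, where $\phi$ is softplus or GELU. Then (2) holds with $q=2\cdot 9^T$ and the same limit whenever $0<\lambda\le c\varepsilon^q$. In particular, the outputs and kernels converge in probability to the ReLU limit as $n\to\infty$ and $\lambda\to0$, at any relative speed.*

The assumption on depth is necessary.

**Theorem 5.** *Let $L=1$, with scalar output and plain SGD.*

*(a) Take a scalar input, a first-layer bias, the squared loss and learning rate $1$. Present the inputs $0,1,0$ in this order. There are labels, and numbers $A\in\mathbb R$ and $J,p>0$, such that for every $\varepsilon>0$,*
$$
\liminf_n\mathbb P(|f_3(0)-A|<\varepsilon)\ge p,\qquad \liminf_n\mathbb P(|f_3(0)-A-J|<\varepsilon)\ge p .
$$

*(b) Assume A1 and A2, and let $\chi^\circ_{t,\xi}$ be the error signals of the limiting execution in §A.2. If $\eta_t\,|\sum_{\xi\in S}\chi^\circ_{t,\xi}\,\xi|\ne1$ for all $t<T$ and $S\subseteq B_t$, then $\mathbb P(\mathrm{Err}>\varepsilon)\le Ce^{-cn\varepsilon^2}$ for $0<\varepsilon\le1$.*

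## 5. Conclusions and Further Work

The discontinuity of the ReLU derivative can destroy the deterministic limit of a shallow network. A second hidden layer always restores it, because the initial weight matrix supplies new randomness at every step.

Our results concern Gaussian initialization and a fixed number of steps, and the constants are not uniform in the data or in $T$. They do not cover gradient flow, weight sharing, discontinuous optimizers such as signSGD, or parallel inputs in networks without a first-layer bias. We do not know whether $q=2$ remains valid when a limiting error signal vanishes.

## A. Outline of Proof of Theorem 3

### A.1 Training as a Finite Program

Index the examples by $i=(t_i,\xi_i)$ with $\xi_i\in B_{t_i}$. For $t=t_i<T$, the backward pass is
$$
\chi_i=\nabla\mathcal L_i(f_t(\xi_i)),\qquad g_i^L=V_t\chi_i,\qquad \delta_i^\ell=\mathbf 1\{h_i^\ell>0\}\,g_i^\ell,\qquad g_i^{\ell-1}=(W_t^\ell)^\top\delta_i^\ell .
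$$
The blocks of $G_t$ for $U$, $W^\ell$, $b^\ell$ and $V$ are the sums over the batch of
$$
\delta_i^1\xi_i^\top,\qquad \delta_i^\ell(x_i^{\ell-1})^\top,\qquad \sigma\delta_i^\ell,\qquad x_i^L\chi_i^\top .
$$
Substitute (1) into both passes. Training, followed by the forward pass on $B_T$, becomes a program whose length does not depend on $n$. Each of its vectors lies in $\mathbb R^n$ and belongs to one layer. The initial vectors are $b_0^\ell$ and the columns of $U_0$ and $V_0$. There are five kinds of operation.

1. **Scalars.** Inner products of vectors in one layer, and the signals $\chi_i$.
2. **Continuous operations.** Linear combinations with scalar coefficients, and coordinatewise applications of ReLU or $Q_t$.
3. **Gates.** The maps $(h,g)\mapsto\mathbf 1\{h>0\}g$.
4. **Update products.** Multiplication by the matrix $Q_t(G_0,\dots,G_{t-1})/n$ or by its transpose. The result has coordinates $\frac1n\sum_\beta R(u_\alpha,u'_\beta)$, where $u$ and $u'$ are lists of earlier vectors in adjacent layers. Here $R(u,u')$ is $Q_t$ applied to bilinear forms in $(u,u')$, times one entry of $u'$.
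5. **Queries.** Multiplication by $W_0^\ell$ or by its transpose.

### A.2 Removing the Matrices and Defining the Limit

Let $W=W_0^\ell$. Suppose that the earlier queries gave $y_j=Wx_j$ and $e_k=W^\top\delta_k$. Let $P$ and $P'$ project onto the spans of the $\delta_k$ and of the $x_j$, respectively. The Gaussian conditioning lemma (Bolthausen, 2014; Bayati and Montanari, 2011) states that, given the past of the program, $(I-P)W(I-P')$ has the law of $(I-P)\widetilde W(I-P')$ for an independent copy $\widetilde W$. The queries may be adaptive and may use randomness independent of $W$.

For the next query $x$, write $x=\sum_ja_jx_j+x^\perp$ with $P'x^\perp=0$, and put $\tau=\|x^\perp\|$. Draw an auxiliary standard Gaussian vector $\gamma'$ and set
$$
\gamma=\tau^{-1}(I-P)Wx^\perp+P\gamma',
$$
or $\gamma=\gamma'$ if $\tau=0$. By the lemma, $\gamma$ is standard Gaussian and independent of the past. Since $Wx^\perp=PWx^\perp+\tau(I-P)\gamma$, we have the exact identity
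$$
Wx=\sum_ja_jy_j+\tau\gamma+\sum_kc_k\delta_k, \tag{3}
$$
where
$$
a=X^+\big(\langle x_j,x\rangle\big)_j,\qquad (c_k)_k=D^+\big(\langle e_k,x^\perp\rangle-\tau\langle\delta_k,\gamma\rangle\big)_k .
$$
Here $X$ and $D$ are the Gram matrices of the $x_j$ and of the $\delta_k$, and $+$ denotes the pseudoinverse. Queries to $W^\top$ are treated symmetrically.

Call the initial vectors and the vectors $\gamma$ the *seeds*. Their entries are independent standard Gaussians. By (3), the whole program is a function of the seeds.

The *limiting execution* runs this program with three substitutions:

- each seed is replaced by one standard Gaussian variable;
- each inner product is replaced by the expectation of the product;
- the average over $\beta$ in an update product is replaced by an expectation over the seeds of that layer only.

Scalars become deterministic. A vector $v$ becomes a random variable $Z^v=F_v(\omega)$, where $\omega$ lists the seeds of its layer. Put $m=1+|\omega|$. Since $|R(u,u')|\le C|u||u'|^2$, induction along the program gives
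$$
|F_v(\omega)|\le Cm. \tag{4}
$$
The limiting form of (3) is the conditioning form of the Tensor Programs rule for matrix multiplication (Yang, 2020). We use no convergence theorem from that theory.

### A.3 The Three Main Steps

The first step shows that every query brings new randomness.

**Proposition 6.** *Let $L\ge2$, assume A1–A3, and suppose that all signals in the limiting execution are nonzero. Then $\tau>0$ at every query of that execution. In each layer, the variables $Z^{x_i^\ell}$ are linearly independent.*

The second bounds the mass near the kinks.

**Proposition 7.** *Under the same hypotheses, every pre-activation $h$ satisfies*
$$
\mathbb E\big[m^2\,\mathbf 1\{|Z^h|\le\varepsilon m\}\big]\le C\varepsilon,\qquad\varepsilon>0. \tag{5}
$$

The third passes to finite width. Let $\omega_\alpha$ list the seed entries of neuron $\alpha$. Put $m_\alpha=1+|\omega_\alpha|$ and $\bar v_\alpha=F_v(\omega_\alpha)$. The coordinates of $\bar v$ are independent copies of $Z^v$.

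**Proposition 8.** *Let $L\ge1$ and assume A2 and A3. Suppose that the limiting execution has $\tau>0$ at every query and satisfies (5). For all sufficiently small $\varepsilon$, the following holds outside an event of probability $Cne^{-cn\varepsilon^2}$. Every scalar is within $C\varepsilon$ of its limit. In each layer $\langle m^2\rangle\le C$, and there is a set $S$ of neurons such that every vector $v$ of that layer satisfies*
$$
|v_\alpha-\bar v_\alpha|\le Cm_\alpha\big(\varepsilon+\mathbf 1_S(\alpha)\big),\qquad\langle m^2\mathbf 1_S\rangle\le C\varepsilon. \tag{6}
$$
*If every $Q_t$ is linear, the prefactor $Cn$ can be replaced by $C$.*

These propositions prove the theorem when no signal vanishes. In §B.4 we handle vanishing signals by comparison with a run that omits those examples.

## B. Proof of Theorem 3

### B.1 Proof of Proposition 6

In this subsection and the next we work in the limiting execution and write $v$ for $Z^v$. The symbols $U,b,V$ denote the initial parameters of one neuron. Define the *free variables* of each layer as follows.

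| Layer | Free variables |
|---|---|
| $\ell=1$ | $U$ and the $g_i^1$ |
| $1<\ell<L$ | $b$, the $h_i^\ell$ and the $g_i^\ell$ |
| $\ell=L$ | $b$, $V$ and the $h_i^L$ |

Each free variable other than an initial parameter comes from exactly one query. List the free variables of a layer in order of creation. By (1) and (3), they have the triangular form
$$
Y_k=s_k\omega_k+\Phi_k(\omega_1,\dots,\omega_{k-1}), \tag{7}
$$
where $s_k=1$ for an initial parameter and $s_k=\rho_t\tau$ otherwise.

We induct on the queries. Suppose that $\tau>0$ so far. Then each existing free variable is a nondegenerate Gaussian given its predecessors. The existing free variables of a layer therefore have an everywhere positive joint density. Consequently, an almost sure identity between functions of these variables holds Lebesgue almost everywhere.

We must show that the next query, with index $i=(t,\xi)$, is outside the span of the earlier queries to the same side of the same matrix. Those queries have indices $j\ne i$ with $t_j\le t$. There are four cases.

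**(a) The query is $x_i^\ell$ with $\ell\ge2$.** It equals $(h_i^\ell)_+$, which varies with the coordinate $h_i^\ell$. No other $x_j^\ell$ involves that coordinate. By Fubini's theorem, $x_i^\ell$ is not a linear combination of them.

**(b) The query is $\delta_i^\ell$ with $1<\ell<L$.** It varies with the coordinate $g_i^\ell$ on the set $\{h_i^\ell>0\}$. No other $\delta_j^\ell$ involves that coordinate, and we conclude as in (a).

**(c) The query is $\delta_i^L$.** We have
$$
g_j^L=\rho_{t_j}V\cdot\chi_j+\text{a function of the variables }h^L\text{ from times before }t_j .
$$
Thus the earlier queries do not involve the coordinate $h_i^L$, and neither does $g_i^L$. Since $\chi_i\ne0$, we have $g_i^L\ne0$ almost everywhere. So $\delta_i^L=\mathbf 1\{h_i^L>0\}g_i^L$ varies with $h_i^L$, and we conclude as in (a).

**(d) The query is $x_i^1$.** We omit the layer index. As functions of the free variables $(U,g)$, the pre-activations obey
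$$
h_j=U_{t_j}\cdot\xi_j,\qquad U_r=\rho_rU-Q_r(G_0,\dots,G_{r-1}),\qquad G_s=\sum_{j:\,t_j=s}\mathbf 1\{h_j>0\}\,g_j\,\xi_j. \tag{8}
$$
We find a point $(U,g)$ at which $h_i=0$ while $h_j\ne0$ for every $j\ne i$ with $t_j\le t$.

Suppose first that $\xi$ was not used before time $t$. Take $g=0$, so that $U_r=\rho_rU$. Then $h_i$ vanishes on the hyperplane $H=\{U\cdot\xi=0\}$.

Otherwise, let $s<t$ be the last time at which $\xi$ was used. Take $g_{(s,\xi)}=1$ and all other $g_j=0$. On the half-space $\{U\cdot\xi>0\}$ we then have $G_s=\xi$, and all other gradients vanish. Hence $U_r=\rho_rU-z_r$ for constant vectors $z_r$, with $z_r=0$ when $r\le s$. By A3, each coordinate of $z_t$ has the sign of the same coordinate of $\xi$. So $z_t\cdot\xi>0$, and the hyperplane
$$
H=\{\rho_tU\cdot\xi=z_t\cdot\xi\}
$$
lies in this half-space. On $H$ we have $h_i=0$, while $h_j>0$ for every earlier use $j$ of $\xi$.

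In either situation, each remaining $h_j$ is affine in $U$ with gradient $\rho_{t_j}\xi_j$. By A1 it is nonconstant on $H$. A generic point of $H$ therefore has the required property.

Near this point, induction on time in (8) shows that all gates before time $t$ are constant and all the $h_j$ are continuous. An almost everywhere identity $x_i=\sum_ja_jx_j$ would then hold throughout a neighborhood. Fix $g$ and vary $U$. Each $x_j$ with $j\ne i$ is locally affine. On the other hand, $h_i$ changes sign with gradient $\rho_t\xi\ne0$, so $x_i=(h_i)_+$ is not locally affine. This is a contradiction.

The induction is complete. The arguments in (a) and (d) also show that the features in each layer, including layer $L$, are linearly independent. $\square$

### B.2 Proof of Proposition 7

Let $Y\in\mathbb R^p$ list the free variables of the layer. By (4), $|Y|\le Cm$. Solving (7) one coordinate at a time gives $m\le C(1+|Y|)$. The density of $Y$ therefore satisfies
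$$
(2\pi)^{-p/2}\Big(\prod_ks_k^{-1}\Big)e^{-|\omega(y)|^2/2}\le Ce^{-c|y|^2}.
$$

For $\ell\ge2$, the pre-activation $h$ is a coordinate of $Y$. For $\ell=1$, equation (8) shows that $h$ agrees at each point with one of finitely many functions $\rho_tU\cdot\xi-\psi(g)$, one for each setting of the earlier gates.

Integrate first in the coordinate $h$ when $\ell\ge2$, and in the component of $U$ along $\xi$ when $\ell=1$. In both cases, for $j\ge1$,
$$
\mathrm{vol}\{y:\ |y|\le j,\ |h(y)|\le C\varepsilon j\}\le C\varepsilon j^p .
$$
Summing over the shells $j-1\le|y|<j$ bounds the left side of (5) by
$$
C\varepsilon\sum_{j\ge1}j^{p+2}e^{-c(j-1)^2}\le C\varepsilon.\qquad\square
$$

### B.3 Proof of Proposition 8

If $|\psi(\omega)|\le Cm^2$, Bernstein's inequality for subexponential variables gives
$$
\mathbb P\Big(\Big|\tfrac1n\textstyle\sum_\alpha\psi(\omega_\alpha)-\mathbb E\psi\Big|>\varepsilon\Big)\le2e^{-cn\varepsilon^2},\qquad0<\varepsilon\le1. \tag{9}
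$$
The constant $c$ depends on $\psi$ only through the bound $C$. We discard the exceptional event each time we use (9). In particular, we may assume $\langle m^2\rangle\le C$.

We induct along the program. The seeds satisfy (6) with $S$ empty. By (4), any vector satisfying (6) also satisfies $|v_\alpha|\le Cm_\alpha$.

**Scalars.** By (6),
$$
|\langle u,v\rangle-\langle\bar u,\bar v\rangle|\le C\langle m^2(\varepsilon+\mathbf 1_S)\rangle\le C\varepsilon .
$$
By (9), $\langle\bar u,\bar v\rangle$ is within $\varepsilon$ of $\mathbb E[Z^uZ^v]$. The outputs are inner products, so A2 gives the claim for the signals.

**Continuous operations.** Lipschitz coordinatewise maps preserve (6). In a linear combination, an error $C\varepsilon$ in a coefficient contributes at most $C\varepsilon m_\alpha$.

**Gates.** Outside $S$ we have $|h_\alpha-\bar h_\alpha|\le C_0\varepsilon m_\alpha$ for a deterministic constant $C_0$. Add to $S$ the neurons with $|\bar h_\alpha|\le C_0\varepsilon m_\alpha$. By (5) and (9), the enlarged set still satisfies $\langle m^2\mathbf 1_S\rangle\le C\varepsilon$. Outside it, $h_\alpha$ and $\bar h_\alpha$ have the same sign, so the bound for $g$ passes to $\mathbf 1\{h>0\}g$. Inside it, both results are at most $Cm_\alpha$ in absolute value.

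**Update products.** Since $Q_t$ is Lipschitz and vanishes at zero,
$$
|R(u,u')-R(\bar u,\bar u')|\le C|u-\bar u|\,|u'|^2+C|\bar u|\,|u'-\bar u'|\,(|u'|+|\bar u'|).
$$
Let $m'$ and $S'$ refer to the layer of $u'$. At the pair $(\alpha,\beta)$, the right side is at most
$$
Cm_\alpha (m'_\beta)^2\big(\varepsilon+\mathbf 1_S(\alpha)+\mathbf 1_{S'}(\beta)\big).
$$
Its average over $\beta$ is at most $Cm_\alpha(\varepsilon+\mathbf 1_S(\alpha))$.

Now condition on $\omega_\alpha$. The seeds of the other layer are independent of it, so (9) applies to $R(\bar u_\alpha,\bar u'_\beta)/m_\alpha$. Thus $\frac1n\sum_\beta R(\bar u_\alpha,\bar u'_\beta)$ is within $\varepsilon m_\alpha$ of its value in the limiting execution. We take a union bound over $\alpha$.

This union bound is the only source of the prefactor $n$. If $Q_t$ is linear, the update product is a linear combination with inner products as coefficients, and the preceding cases already cover it.

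**Queries.** The coefficients in (3) are functions of inner products of seeds and earlier vectors. Because $\tau>0$ at every limiting query, the limiting Gram matrices are invertible. These functions, including $\tau$, are therefore smooth near the limit. For small $\varepsilon$ the coefficients are within $C\varepsilon$ of their limits, and (3) is a linear combination of the kind already treated.

The number of operations does not depend on $n$, so the induction is complete. $\square$

### B.4 Completion of the Proof

Suppose first that no limiting signal vanishes. Take $f_T^\circ$ and $Z^\ell$ from the limiting execution. Proposition 6 gives part 1. Propositions 6–8 give $\mathrm{Err}\le C\varepsilon$ outside an event of the stated probability. Rescaling $\varepsilon$ and adjusting the constants proves part 3, and hence part 2 in this case.

**The pruned run.** In general, define sets $A_t\subseteq B_t$ inductively. Suppose that training on $A_0,\dots,A_{t-1}$ has only nonzero limiting signals. By the case just proved, its output at time $t$ has a limit $f_t^\circ(\xi)$ for each $\xi\in B_t$. This limit does not depend on which other inputs are evaluated at time $t$, since the finite network does not. Set
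$$
A_t=\{\xi\in B_t:\nabla\mathcal L_{t,\xi}(f_t^\circ(\xi))\ne0\}.
$$
Training on these sets is the *pruned run*, and we mark its variables with a tilde. Propositions 6–8 apply to it. We take its limit as the limit in the theorem, which gives part 1. For omitted examples, set $\tilde\chi=0$ and $\tilde\delta=0$.

**Estimates for the pruned run.** For small $r$, the following hold outside an event of probability $Cne^{-cnr^2}$.

1. $|\tilde f_t(\xi)-f^\circ_t(\xi)|\le Cr$ for all $t\le T$ and $\xi\in B_t$.
2. $\langle\mathbf 1\{|\tilde h|\le r\}\rangle\le Cr$ for each pre-activation of a retained example.
3. $\|\tilde g\,\mathbf 1_E\|\le Cr^{1/4}$ for each backward vector of a retained example and every set $E$ with $\langle\mathbf 1_E\rangle\le Cr$.

The first is the case already proved, applied at each horizon $t$. For the second, apply Proposition 8 with accuracy $r$. Outside $S$, the inequality $|\tilde h_\alpha|\le r$ implies $|\bar h_\alpha|\le Crm_\alpha$, so (5) and (9) apply. For the third, use $|\tilde g_\alpha|\le Cm_\alpha$ and
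$$
\langle m^2\mathbf 1_E\rangle\le r^{-1/2}\langle\mathbf 1_E\rangle+\langle m^2\mathbf 1\{m^2>r^{-1/2}\}\rangle\le Cr^{1/2}.
$$
The last step follows from (9) and $\mathbb E m^4<\infty$.

**Comparison of the two runs.** Start both runs from the same parameters. Outside an event of probability $Ce^{-cn}$, we have $\|W_0^\ell\|_{\rm op}\le3$ and all initial vectors have $\|\cdot\|\le2$. Induction using (1) then bounds all vector norms, signals and operator norms $\|W_t^\ell\|_{\rm op}$ in both runs by a constant.

Let $\Delta_t$ be the sum of the Frobenius norms $\|W_t^\ell-\widetilde W_t^\ell\|_F$ and of the $\|\cdot\|$-distances between corresponding biases and columns of $U_t$ and $V_t$. Since $Q_t$ is Lipschitz,
$$
\Delta_t\le C\sum_{i:\,t_i<t}\Big(|\chi_i-\tilde\chi_i|+\sum_\ell\big(\|x_i^\ell-\tilde x_i^\ell\|+\|\delta_i^\ell-\tilde\delta_i^\ell\|\big)\Big). \tag{10}
$$

Suppose that $\Delta_t\le r^2$ and that estimates 1–3 hold at accuracy $r$. The forward pass is Lipschitz, so the pre-activations, features and outputs at time $t$ differ by at most $Cr^2$.

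For an omitted example, estimate 1 and A2 give $|\chi|\le Cr$. Hence $\|\delta^\ell\|\le Cr$ in every layer.

For a retained example, $|\chi-\tilde\chi|\le Cr^2$. In each layer, its gates in the two runs agree outside
$$
E=\{|\tilde h|\le r\}\cup\{|h-\tilde h|\ge r/2\}. \tag{11}
$$
Estimate 2 and Markov's inequality give $\langle\mathbf 1_E\rangle\le Cr$. Estimate 3 then gives
$$
\|\delta^\ell-\tilde\delta^\ell\|\le\|g^\ell-\tilde g^\ell\|+Cr^{1/4}.
$$
We also have $\|g^L-\tilde g^L\|\le Cr^2$ and
$$
\|g^{\ell-1}-\tilde g^{\ell-1}\|\le C\|\delta^\ell-\tilde\delta^\ell\|+Cr^2 .
$$
Descending through the layers shows that every term of (10) from time $t$ is at most $Cr^{1/4}$.

Finally, put $r_t=\varepsilon^{9^{T-t}}$ and impose estimates 1–3 at each of these accuracies. We have $\Delta_0=0$. If $\Delta_s\le r_s^2$ for all $s\le t$, then for small $\varepsilon$,
$$
\Delta_{t+1}\le Cr_t^{1/4}=Cr_{t+1}^{9/4}\le r_{t+1}^2 .
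$$
Thus $\Delta_T\le\varepsilon^2$, and the final forward passes differ by at most $C\varepsilon^2$. The discarded events have total probability at most $Cne^{-cnr_0^2}$. Together with the bound for the pruned run, this proves (2) with $q=2\cdot9^T$. $\square$

## C. Proof of Corollary 4

For softplus and GELU,
$$
|\phi_\lambda(h)-h_+|\le C\lambda,\qquad|\phi_\lambda'(h)-\mathbf 1\{h>0\}|\le C\min(1,\lambda/|h|).
$$
Compare the smoothed network with the pruned ReLU run as in §B.4, taking $\lambda\le r_0^2$. The first inequality keeps the forward errors at $Cr^2$. Outside the set (11), $h$ and $\tilde h$ have the same sign and $|h|\ge r/2$. By the second inequality, the two gates differ there by at most $Cr$, and they are bounded everywhere. Hence
$$
\|\delta^\ell-\tilde\delta^\ell\|\le C\|g^\ell-\tilde g^\ell\|+Cr^{1/4},
$$
and the rest of the induction is unchanged. $\square$

## D. Proof of Theorem 5

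### D.1 Proof of Part (a)

Write $f(x)=\langle v\,(sx+u)_+\rangle$, where each neuron starts at a standard Gaussian point $\omega=(s,u,v)$. Use the loss $\frac12(f-y)^2$. A step on $(x_t,y_t)$, with $c_t=y_t-f_t(x_t)$, is
$$
(s,u)\leftarrow(s,u)+c_t\,v\,\mathbf 1\{sx_t+u>0\}\,(x_t,1),\qquad v\leftarrow v+c_t(sx_t+u)_+ ,
$$
with both updates made simultaneously. Below, $s,u,v$ denote initial values and subscripts denote time.

We use the following fact repeatedly. Let $F(\omega,c)$ be semialgebraic and bounded by $C(1+|\omega|^2)$ for $c$ near $c^\circ$. Suppose that $F(\omega,c)\to F^\circ(\omega)$ as $c\to c^\circ$, for almost every $\omega$. If a random $c$ tends to $c^\circ$ in probability, then
$$
\langle F(\omega,c)\rangle\to\mathbb EF^\circ\quad\text{in probability}. \tag{12}
$$
To see this, apply the law of large numbers to $\sup_{|c-c^\circ|\le r}|F-F^\circ|$ and let $r\to0$ by dominated convergence.

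**The labels.** Take $y_0=1$, so that $c_0\to1$. The gates at steps $0$ and $1$ have limiting arguments $u$ and $s+u+v\mathbf 1\{u>0\}$, which are nonzero almost everywhere. By (12), we can successively define
$$
y_1=\lim f_1(1)-1,\qquad y_2=\lim f_2(0)+1 .
$$
Then $(c_0,c_1,c_2)=(1+e_0,\,-1+e_1,\,1+e_2)$, where each $e_t\to0$ in probability.

**Neurons that land on a kink.** Let $\Omega=\{u>0,\ s+u+v>0\}$. Fix $\omega\in\Omega$ and take $c$ close to its limit. The first two gates are open, so $u_1=u+c_0v$ and $v_1=v+c_0u$. It follows that
$$
u_2=u_1+c_1v_1=\Lambda_c:=(e_0+e_1)(u+v)-e_0(2-e_1)\,u,\qquad v_2=v_1+c_1(s+u_1)\to-s .
$$
Thus $u_2\to0$. The third step gives
$$
v_3(u_3)_+-s^2\,\mathbf 1\{s<0\}\,\mathbf 1\{\Lambda_c>0\}\to0 .
$$
Almost everywhere outside $\Omega$, the limit of $u_2$ is one of $u$, $u-v$ and $u+v$, and is nonzero. There $v_3(u_3)_+$ converges. With $\Omega^-=\Omega\cap\{s<0\}$, equation (12) gives a constant $A$ such that
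$$
f_3(0)=A+\langle s^2\,\mathbf 1_{\Omega^-}\mathbf 1\{\Lambda_c>0\}\rangle+o_{\mathbb P}(1).
$$

On $\Omega^-$, both $u$ and $u+v$ are positive. Put $J=\mathbb E[s^2\mathbf 1_{\Omega^-}]>0$, and assume $|e_1|<1$.

- If $e_0<0<e_0+e_1$, then $\Lambda_c>0$ throughout $\Omega^-$, and $f_3(0)=A+J+o_{\mathbb P}(1)$.
- If $e_0>0>e_0+e_1$, then $\Lambda_c<0$ throughout $\Omega^-$, and $f_3(0)=A+o_{\mathbb P}(1)$.

**Both cases occur.** Put $\psi_c=(v+cu_+)(s+u+cv\mathbf 1\{u>0\})_+$. Then
$$
e_0=-\langle vu_+\rangle,\qquad e_1=\mathbb E\psi_1-\langle\psi_{c_0}\rangle .
$$
Apply (12) to the difference quotient $(\psi_c-\psi_1)/(c-1)$. For some constant $\kappa$, this gives
$$
e_1=-\big(\langle\psi_1\rangle-\mathbb E\psi_1\big)-\kappa e_0+o_{\mathbb P}(n^{-1/2}).
$$
No nontrivial linear combination of $vu_+$ and $\psi_1$ is constant, because $\psi_1$ depends on $s$ while $vu_+$ is nonconstant and does not. By the central limit theorem, $\sqrt n\,(e_0,e_1)$ converges in law to a nondegenerate Gaussian. Each of the two cases is a nonempty open cone in $(e_0,e_1)$, so each has positive limiting probability. $\square$

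### D.2 Proof of Part (b)

Consider a limiting neuron whose open gates at step $t$ are the set $S\subseteq B_t$. With $z=\sum_{\xi\in S}\chi^\circ_{t,\xi}\,\xi$, its update is
$$
(U,V)\mapsto(U-\eta_tVz,\ V-\eta_t\,z\cdot U).
$$
This linear map has determinant $1-\eta_t^2|z|^2\ne0$. Every pre-activation therefore agrees at each point with one of finitely many nonzero linear forms in the Gaussian seeds. The sum over shells in §B.2 gives (5). The program has no queries and each $Q_t$ is linear, so Proposition 8 gives the result. $\square$
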